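# Who gives way in a network disease game: empathy and risk aversion can undo each other

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the disease game of Eksin, Shamma and Weitz, a contact between a sick and a healthy individual is safe if either one withdraws, so the daily game can have many equilibria. We ask how much eradication depends on which one is played. We study the exact SIS Markov chain on an Erdős–Rényi network with $n$ individuals and mean degree $d$. The infection and healing probabilities are $\beta$ and $\delta$. A sick individual tolerates $K$ active healthy contacts, and a healthy one tolerates a fixed positive number of active sick contacts. When $d$ and $n/d$ are large and $(\log d)^3\le K\le(1-\epsilon)d$, there is a sharp threshold at $\beta K=\delta$. Below it, every equilibrium eradicates the disease in time $O(\log n)$. Above it, an established epidemic lasts for time $e^{\Omega(n/d)}$ in some equilibrium, and, if $\delta<1/2$, in almost every equilibrium with actions in $\{0,1\}$. Yet for small $\beta$ and $d\gg\log n$, the equilibrium used in the original simulations eradicates quickly on both sides. For fixed edge density at most $1/2$, fixed $\beta$ and $(\log n)^3\le K=o(n)$, we prove a two-sided paradox. Empathy alone eradicates in logarithmic time and risk aversion alone in polynomial time. Together they keep an established epidemic alive for superpolynomial time in almost every equilibrium with actions in $\{0,1\}$.

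---

A transmission can be prevented at either end of a contact. Eksin, Shamma and Weitz [1] built a susceptible-infected-susceptible (SIS) model around this fact. Each day the sick weigh social activity against *empathy* for their contacts, the healthy weigh it against *risk aversion*, and the population plays a Nash equilibrium. They bounded two reproduction numbers in terms of empathy. Their simulations on scale-free networks suggested that these bounds also predict the fate of large outbreaks, and that risk aversion reinforces empathy. The review [2] places the model among other epidemic games.

Since one withdrawal is enough, each party would like the other to give way. On a star, [1] exhibits two equilibria with different welfare and the same epidemic outcome. The simulations there settle every such conflict by making the sick give way. To our knowledge, the effect of this choice on the time to eradication has not been examined.

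Protective behavior is known to backfire in other models, through imitation [3] or rewiring of contacts [4]. The closest result is due to Kolok, Ódor, Keliger and Karsai [5]. Using simulations and an annealed mean-field analysis of a prescribed awareness rule, they found that making the healthy aware in addition to the sick can raise endemic prevalence. Their effect is driven by hubs. Chatterjee, Sivakoff and Wascher [6] study exact dynamics in which the sick are isolated at a rate proportional to their number of healthy neighbors, with no strategic choice. Reversals in which two mechanisms jointly do the opposite of what each does alone are named after Parrondo [7]. An SIS example based on alternating networks appears in [8].

Here we treat the exact Markov chain on a fixed random network. We show that the stage game has a large family of intermediate equilibria, in which some of the sick stay active and the rest isolate. For large $d$ and $n/d$ and $(\log d)^3\le K\le(1-\epsilon)d$, these equilibria determine the empathy that guarantees eradication. On dense networks they produce a reversal in *both* directions, which concerns extinction time and needs no hubs.

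We borrow several standard ideas. Monotone best responses give least and greatest equilibria [9]. First moments and expansion separate fast from slow extinction [10]. The counting of equilibria on random graphs comes from the statistical physics of network games [11].

## 1 Model

The population $V=\{1,\dots,n\}$ is the vertex set of a contact network. The state is the set $S$ of sick individuals, with indicators $s_i$. Each day, individual $i$ chooses an activity level $a_i\in[0,1]$. Then, independently, each sick individual heals with probability $\delta\in(0,1)$ and each healthy individual $i$ falls sick with probability
$$1-\prod_{j\sim i}(1-\beta a_ia_js_j),$$
where $\beta\in(0,1)$. We write $S'$ for the next state and $\tau$ for the first time at which nobody is sick.

Unless stated otherwise, the network is a sample of $G(n,p)$ with $p\le1/2$, and $d=pn$. Our results hold on all *typical* samples. This class is defined in Appendix B and has probability $1-O(n^{-2})$. The letters $c$ and $C$ denote small and large positive constants that depend only on the parameters declared fixed.

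### 1.1 Preferences: two tolerance levels

The payoff in [1] is
$$u_i=\beta a_i\Big(c_0-c_1(1-s_i)\sum_{j\sim i}a_js_j-c_2s_i\sum_{j\sim i}a_j(1-s_j)\Big),$$
where $c_0$ weighs socializing, $c_1$ risk aversion and $c_2$ empathy. A myopic Markov perfect equilibrium (MMPE) assigns to each state a Nash equilibrium of these payoffs.

To exclude ties, we assume that $c_0/c_1$ and $c_0/c_2$ are not integers. Put
$$L=\lfloor c_0/c_1\rfloor,\qquad K=\lfloor c_0/c_2\rfloor .$$
More empathy means smaller $K$. Whenever risk aversion is present, $L\ge1$ is fixed.

An equilibrium is *binary* if everyone is either active ($a_i=1$) or isolated ($a_i=0$). Let $\deg(j,A)$ be the number of neighbors of $j$ in $A$. If $A\subseteq S$ is the set of active sick individuals, the healthy individuals who choose to be active form the set
$$B(A)=\{j\notin S:\deg(j,A)\le L\}.$$
We call $\deg(u,B(A))$ the *exposure* of a sick individual $u$. Binary equilibria are strict, and they correspond to the solutions of
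$$A=\{u\in S:\deg(u,B(A))\le K\}.\tag{1}$$

### 1.2 Equilibrium selection and persistence

Equation (1) has a *least* solution, in which the sick give way, and a *greatest* solution, in which the healthy do (Appendix A). The algorithm of [1] selects the least. We also consider a *uniformly random binary MMPE*. Binary MMPEs form a product set, so this amounts to drawing a uniform solution of (1) independently for every state, once and for all.

We say that the epidemic **holds level $M$ for time $T$** if, from each initial state with at least $M$ sick individuals,
$$\mathbb P\big(|S_t|\ge M\text{ for all }t\le T\big)\ge1-1/T.$$
For a random MMPE, this probability includes the draw. By Markov's inequality, for each such initial state, all but a fraction $T^{-1/2}$ of binary MMPEs then keep the level with probability at least $1-T^{-1/2}$. This is the meaning of "almost every equilibrium."

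## 2 Results

### 2.1 Intermediate equilibria of the stage game

Suppose that most individuals are healthy and that $m$ of the sick are active. Define
$$y(m)=d\,\mathbb P\big(\mathrm{Bin}(m-1,p)\le L-1\big),\qquad z(m)=d\,\mathbb P\big(\mathrm{Bin}(m-1,p)\le L\big).$$
An active sick individual has exposure about $y(m)$, while an isolated one has exposure about $z(m+1)$. The two differ because an active individual uses up one unit of each neighbor's tolerance, and so drives some neighbors away. If
$$y(m)<K<z(m+1),\tag{2}$$
neither wishes to switch.

Appendix C makes this precise. Suppose that (2) holds with a fixed relative margin, that $d$ is large, that $K\ge(\log d)^3$, and that $|S|$ is at most a small multiple of $K/p$. Then *every* $m$-element subset of $S$ is close to an equilibrium. The estimates hold for all such states at once, so correlations between the epidemic and the network cause no difficulty.

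### 2.2 The critical empathy

On any network and under any MMPE, binary or not, a first-moment argument gives (Appendix A)
$$\mathbb E\tau\le\frac{2+\log n}{\delta-\beta c_0/c_2}\qquad\text{if}\quad c_2>\frac{\beta c_0}{\delta}.\tag{3}$$
This bound treats every sick individual as active, with the largest exposure that it tolerates. Our first main result is that the threshold in (3) is nevertheless attained on a random network.

Fix $\epsilon$, $\delta$ and $L$, let $d$ and $n/d$ be large, and suppose that
$$(\log d)^3\le K\le(1-\epsilon)d,\qquad \beta K\ge(1+\epsilon)\delta.\tag{4}$$
Then an epidemic with at least $C(n/d)\log d$ cases lasts for time $e^{cn/d}$ with high probability under each of the following (Theorem 1, Appendix D):

1. a suitable binary MMPE;
2. almost every binary MMPE, if $\delta<1/2$;
3. the greatest equilibrium, if
$$K/d\ge\epsilon+\mathbb P\big(\mathrm{Poisson}((1-\delta)/\delta)<L\big).\tag{5}$$

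The Poisson probability in (5) tends to zero with $\delta$. For $\delta=0.2$ and $L=1$ it is below $0.02$. The time $e^{cn/d}$ is exponential in $n$ for large constant $d$, and superpolynomial for $d=o(n/\log n)$.

Thus, when $d\to\infty$, $d=o(n/\log n)$ and $(\log d)^3\le\delta/\beta\le(1-\epsilon)d$, the empathy needed for fast eradication in every equilibrium is
$$c_2=(1+o(1))\,\frac{\beta c_0}{\delta}.\tag{6}$$
To leading order it depends on neither the degree nor the fixed level of risk aversion.

### 2.3 Eradication when the sick give way

Let $d\ge C\log n$ and $\beta\le c$. Under the least equilibrium, $\mathbb E\tau=O(\log n)$ from every state whenever $K\le(1-\epsilon)d$ (Theorem 2, Appendix E). Empathy slightly above $c_0/d$ is therefore enough for this rule. The value (6) is larger by the factor $\beta d/\delta$, which is the mean-field reproduction number without behavior.

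The reproduction numbers of [1] cannot detect this difference. In this range all degrees exceed $K$, so a lone case isolates and $R_0=R_*=0$ under every selection.

Theorem 2 also shows that without risk aversion, $K\le cd$ gives eradication in time $O(\log n)$ for every $\beta$. Where this range overlaps that of Section 2.2 and $\delta<1/2$, adding risk aversion raises the time to at least $e^{cn/d}$ in almost every binary MMPE.

### 2.4 Two protective behaviors that cancel

Now fix $p\le1/2$, $\beta$, $\delta$ and $L$, and let $(\log n)^3\le K\le cn$. Starting with everyone sick, we obtain the following (Theorem 3, Appendix F).

| Behavior | Equilibrium | Time to eradication |
|---|---|---|
| neither | unique | at least $e^{cn}$ |
| empathy alone | unique | at most $C\log n$ |
| risk aversion alone | unique | at most $n^C$ |
| both | uniformly random binary MMPE | at least $\exp\big(c\log K\,\log(n/K)\big)$ |
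| both | any binary MMPE that avoids $A=\emptyset$ and $A=S$ when it can | at least $e^{cK}$ |

The upper bounds are on $\mathbb E\tau$, and the lower bounds hold with high probability. The fourth row is superpolynomial whenever $K=o(n)$. When $K$ is a small multiple of $n$, the last row keeps a positive fraction of the population sick for exponential time, as happens with no precautions at all.

Each behavior disables the mechanism of the other. Under empathy alone, the sick isolate because many healthy contacts are active. Under risk aversion alone, a large outbreak sends nearly all healthy individuals into isolation, and it shrinks to $O(\log n)$ cases. In an intermediate equilibrium, enough of the healthy withdraw that a few of the sick stay active, and enough of the sick withdraw that some of the healthy stay active. The isolated sick form a reserve, which replaces the active ones as they heal.

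## 3 Discussion

In this game, the preferences of the population do not determine whether a disease is eradicated quickly. One must also know who gives way. On Erdős–Rényi networks, in the range of Theorem 2, our results confirm the message of [1] for the rule used there: empathy of order $1/d$ suffices. That rule is exceptional among binary equilibria. Within the model, a shared expectation that the sick withdraw first can be worth a factor of $\beta d/\delta$ in empathy.

The results have three limits. First, the persistence proofs need $K\ge(\log d)^3$. For fixed $\beta$ they place the critical value of $c_0/c_2$ only between $\delta/\beta$ and about $(\log d)^3$. Second, the paradox of Section 2.4 does not occur under the least equilibrium. Intermediate equilibria are strict and numerous, but we do not show that a learning process selects them. Third, we have not treated scale-free networks, where the hub mechanism of [5] may act alongside the one found here.

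## Appendix A. Best responses and one-step estimates

From now on, an *equilibrium* at a state $S$ is a solution of (1). Exposures can only decrease when $A$ grows. Call $A\subseteq S$ *feasible* if all its members have exposure at most $K$. We use two procedures.

- *Deletion* removes members with exposure above $K$, one at a time. It ends at a feasible set.
- *Addition* starts from a feasible set and adds sick nonmembers with exposure at most $K$, one at a time. It preserves feasibility, so it ends at an equilibrium.

By induction, addition from $\emptyset$ stays inside every equilibrium, so it produces the least one. Deletion from $S$ never removes a member of any equilibrium, and removed individuals keep exposure above $K$. It therefore produces the greatest one. The equilibrium of [1, Lemma 2] makes a sick individual active only when iterated dominance forces this, so it is the least.

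Let $X(A)$ be the number of edges between $A$ and $B(A)$. At an equilibrium, $X(A)\le K|A|$. Given $S$ and $A$, the size $|S'|$ is a sum of independent Bernoulli variables. By concavity of $k\mapsto1-(1-\beta)^k$, its mean $\mu$ satisfies
$$(1-\delta)|S|+\beta_LX(A)\le\mu\le(1-\delta)|S|+\beta X(A),\tag{7}$$
where
$$\beta_L=\frac{1-(1-\beta)^L}{L}\ge\max\{\beta/L,\ \beta(1-L\beta/2)\}.$$

**Lemma 1.**

(a) *If $g\in(0,1)$ and $\mathbb E[\,|S'|\mid S]\le(1-g)|S|$ in every state, then $\mathbb E\tau\le(2+\log n)/g$.*

(b) *Fix $M>0$ and $\xi\in(0,1]$, and call an equilibrium* sustaining *if $\mu\ge(1+\xi)M$. Suppose equilibria are chosen independently for different states, possibly deterministically. Suppose the choice is sustaining with probability at least $1-q$ at each state with $|S|\ge M$. Then the epidemic holds level $M$ for time $(q+e^{-\xi^2M/4})^{-1/2}$.*

*Proof.* For (a), sum the bound $\mathbb P(\tau>t)\le\min\{1,n(1-g)^t\}$ over $t\ge0$.

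For (b), Chernoff's bound at a sustaining equilibrium gives
$$\mathbb P(|S'|<M)\le e^{-(\mu-M)^2/(2\mu)}\le e^{-\xi^2M/4}.$$
Reveal the equilibrium of a state when the chain first visits it. Say that a step fails if its equilibrium is not sustaining or if $|S'|<M$. Before the first failure, the current state is either new or already known to have a sustaining equilibrium. Each step therefore fails with conditional probability at most $q+e^{-\xi^2M/4}$. A union bound completes the proof. ∎

**Proposition 1.** *The bound (3) holds on every network, for every MMPE and every initial state.*

*Proof.* A sick individual $u$ with $a_u>0$ is best responding, so $\sum_{j\sim u}a_j(1-s_j)\le c_0/c_2$. Hence $\mathbb E[\,|S'|\mid S]\le(1-\delta+\beta c_0/c_2)|S|$. Apply Lemma 1(a). ∎

## Appendix B. Typical networks

Throughout the remaining appendices, $d$ exceeds a large constant. The functions $y$ and $z$ are nonincreasing, and
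$$y(1)=z(1)=d,\qquad y(m+1)\ge(1-p)y(m),\qquad z(m+1)\ge(1-p)z(m).\tag{8}$$
Put $m_*=\lceil30p^{-1}\log d\rceil$. Then $30\log n\le m_*\le n/2$. Chernoff's bound gives $\mathbb P(\mathrm{Bin}(m_*-1,p)\le L)\le d^{-3}$, so $y(m_*)\le z(m_*)\le d^{-2}$.

**Lemma 2.** *For all $m\ge1$ we have $z(m)\le m\,y(m)$. For each $\epsilon\in(0,1]$ there is $\gamma=\gamma(\epsilon,L)>0$ such that $y(m)\le(1-\epsilon/2)d$ implies*
$$mp\ge\epsilon/2,\qquad y(m+1)\le(1-\gamma p)y(m),\qquad z(m)\ge(1+\gamma mp)y(m).$$

*Proof.* Let $N=m-1$ and $\pi_i=\mathbb P(\mathrm{Bin}(N,p)=i)$. If $N<L$, then $y(m)=z(m)=d$ and there is nothing to prove. Otherwise
$$\frac{Np}{L^2}\le\frac{\pi_i}{\pi_{i-1}}=\frac{(N-i+1)p}{i(1-p)}\le N\qquad(1\le i\le L).$$
We also have $z(m)-y(m)=d\pi_L$ and $y(m)-y(m+1)=dp\,\pi_{L-1}$. The upper bound on the ratio gives the first claim.

If $y(m)\le(1-\epsilon/2)d$, then $Np\ge1-\pi_0\ge\epsilon/2$. All the ratios are then at least $w=\epsilon/(2L^2)$, so $d\pi_{L-1}\ge w^{L-1}y(m)/L$. Since $N\ge m/2$, the claims follow with $\gamma=w^{L-1}/(2L^3)$. ∎

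For $D\subseteq A\subseteq V$, define the following sums over $j\notin A$:
$$\begin{aligned}
Y(A)&=\sum_j\deg(j,A)\,\mathbf 1\{\deg(j,A)\le L\},\\
Z(D,A)&=\sum_j\deg(j,D)\,\mathbf 1\{\deg(j,A)\le L+1\},\\
W(D,A)&=\sum_j\min\{\deg(j,D),L\}\,\mathbf 1\{\deg(j,A\setminus D)\le L-1\},\\
U(A)&=\sum_j\mathbf 1\{\deg(j,A)\le L\}.
\end{aligned}$$

**Lemma 3.** *There is a constant $C_L$ such that the following holds with probability $1-O(n^{-2})$. For all $D\subseteq A$ with $|D|=r$ and $|A|=m\ge1$, and all $\eta\in(0,1]$,*
$$\begin{aligned}
Y(A)&\ge(1-\eta)\,m\,y(m)-\Delta,\\
|Z(D,A)-r\,z(m)|&\le\eta\,r\,z(m)+\Delta,\\
W(D,A)&\le(1+\eta)\,r\,y(m-r+1)+\Delta,\\
U(A)&\le2n\,\mathbb P(\mathrm{Bin}(m,p)\le L)+\Delta,
\end{aligned}$$
*where $\Delta=C_L\eta^{-1}m\log(en/m)$. Moreover, $U(A)<m_*$ whenever $|A|=m_*$.*

A network with these properties is called **typical**.

*Proof.* For fixed $D$ and $A$, each sum has $n-m$ independent, identically distributed terms in $[0,h]$, where $h=L+1$. Multiplying the mean of one term by $n$ gives, respectively,
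$$m\,y(m),\qquad r\,z(m),\qquad\text{at most }r\,y(m-r+1),\qquad n\,\mathbb P(\mathrm{Bin}(m,p)\le L).$$
Using $n$ in place of $n-m$ changes each mean by at most $hm$.

By Bernstein's inequality, with probability at least $1-2e^{-t}$, such a sum differs from its mean $\nu$ by at most $\sqrt{2h\nu t}+ht$. This is at most $\eta\nu+2ht/\eta$ for every $\eta\in(0,1]$. Take $t=3m\log(en/m)$. There are at most $(2en/m)^m$ pairs $(D,A)$ with $|A|=m$, so the total failure probability is at most
$$8\sum_{m=1}^n\Big(\frac{2m^2}{e^2n^2}\Big)^m=O(n^{-2}).$$

For the last assertion, take a union bound over $A$ and over $m_*$ vertices counted by $U(A)$. It gives $\binom n{m_*}^2d^{-3m_*}\le d^{-m_*}\le n^{-2}$. ∎

## Appendix C. Equilibria on a typical network

We first record a deterministic fact. If addition has inserted the vertices of $D$ and reached the set $A$, then
$$Z(D,A)\le K|D|+(L+1)|S|.\tag{9}$$
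Indeed, let $j$ be a healthy neighbor of $u\in D$ with $\deg(j,A)\le L+1$. Just before $u$ was inserted, $j$ had at most $L$ active sick neighbors. It therefore counted toward the exposure of $u$, which was at most $K$. Each sick $j$ contributes at most $L+1$ to the sum.

**Proposition 2.** *There is $C_0=C_0(L)$ with the following property. Let the network be typical, $K\ge1$ and $\eta\in(0,1/2]$. Let the state $S$ and the real number $\rho$ satisfy*
$$\frac{C_0\big(|S|+p^{-1}\log^2d\big)}{\eta^2K}\le\rho\le\frac{\eta}{8p}.$$

(a) *Every $A\subseteq S$ with $1\le|A|\le m_*$ has $X(A)\ge(1-\eta)|A|\,y(|A|)-\eta K\rho$.*

(b) *Every nonempty equilibrium with $y(|A|)\ge(1+\eta)K$ has $|A|\le\rho$.*

(c) *If $m\le m_*$ and $y(m)\le(1-\eta)K$, deletion from any $m$-element subset of $S$ takes at most $\rho$ steps.*

(d) *If $z(m+1)\ge(1+\eta)K$, addition from any feasible set of size at most $m$ takes at most $\rho$ steps.*

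*Proof.* We apply Lemma 3 with $\eta/8$, only to sets of size at most $2m_*$. For these sets $\Delta=O(\eta^{-1}p^{-1}\log^2d)$. We can therefore choose $C_0$ so that
$$\Delta+(L+1)|S|\le\eta K\rho/2.$$
Put $r=\lfloor\rho\rfloor+1$. Then $\rho<r\le m_*$ and $(1-p)^{r-1}\ge1-\eta/8$.

(a) Sick vertices contribute at most $L|S|$ to $Y(A)$. Hence
$$X(A)\ge Y(A)-L|S|\ge(1-\eta/8)|A|\,y(|A|)-\eta K\rho/2.$$

(b) The hypothesis forces $|A|<m_*$. The last display gives
$$K|A|\ge X(A)\ge(1+\eta/2)K|A|-\eta K\rho/2,$$
so $|A|\le\rho$.

(c) Suppose deletion from $A$ takes at least $r$ steps, and let $D$ be the first $r$ vertices removed. When $u$ is removed, let it charge each of its active healthy neighbors. There are more than $K$ of them.

A charged vertex $j$ has at most $L$ neighbors in the current set, which contains both $u$ and $A\setminus D$. Hence $\deg(j,A\setminus D)\le L-1$. All vertices that ever charge $j$ are present at its first charge, so $j$ is charged at most $\min\{\deg(j,D),L\}$ times. By Lemma 3 and (8),
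$$Kr\le W(D,A)\le\frac{(1+\eta/8)(1-\eta)}{1-\eta/8}Kr+\frac{\eta K\rho}2\le\Big(1-\frac\eta2\Big)Kr+\frac{\eta K\rho}2.$$
This contradicts $r>\rho$.

(d) The hypothesis forces $m<m_*$. Suppose addition inserts a set $D$ of $r$ vertices and reaches $A$. Then $|A|\le m+r$, so (8) gives $z(|A|)\ge(1-\eta/8)(1+\eta)K$. By (9) and Lemma 3,
$$Kr\ge(1-\eta/8)^2(1+\eta)Kr-\eta K\rho/2\ge(1+\eta/2)Kr-\eta K\rho/2.$$
This again contradicts $r>\rho$. ∎

## Appendix D. Persistence below the critical empathy

**Theorem 1.** *Fix $\epsilon,\delta\in(0,1)$ and $L\ge1$. There are $c,C>0$ such that the following holds on every typical network with $d\ge C$ and $p\le c$. Assume (4). In each case below, the epidemic holds some level $M\in[cn/d,\ C(n/d)\log d]$ for time $e^{cn/d}$:*

(i) *under a suitable binary MMPE;*

(ii) *under a uniformly random binary MMPE, if $\delta<1/2$;*

(iii) *under the greatest equilibrium, if (5) holds.*

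*Proof.* Choose $\xi>0$ small in terms of $\epsilon$ and $\delta$. Then choose $\eta>0$ small in terms of $\xi,\epsilon,\delta,L$. Finally take $\min\{d,1/p\}$ large; the notation $o(\cdot)$ refers to this limit. Constants in $O(\eta)$ depend only on $\epsilon,\delta,L$.

*Three sizes.* Let $m_-\le m_0\le m_+$ be the least integers at which $y$ is at most $(1+\eta)K$, $(1-\eta)K$ and $(1-3\eta)K$, respectively. They lie in $[2,m_*]$. By (8), at each of them $y$ is at least $1-p$ times the defining bound.

Since $(1+\eta)K\le(1-\epsilon/2)d$, Lemma 2 applies to every $m\ge m_-$. Together with (8), it gives
$$(1-\gamma p)^{m_+-m_--1}\ge\frac{1-3\eta}{1+\eta},\qquad(1-p)^{m_+-m_0+1}\le\frac{1-3\eta}{1-\eta}\le1-2\eta.$$
Consequently
$$m_-\ge\frac{\epsilon}{2p},\qquad m_+-m_-=O(\eta/p),\qquad m_+-m_0\ge\frac\eta p.\tag{10}$$
Lemma 2 also gives
$$z(m_0+1)\ge(1-p)^2(1+\gamma\epsilon/2)(1-\eta)K\ge(1+\eta)K.\tag{11}$$

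*The relevant states.* We apply Lemma 1(b) with $M=(1+\xi)m_0$. An equilibrium is sustaining if $\mu\ge(1+3\xi)m_0$. Write $s=|S|$. When $(1-\delta)s\ge(1+3\xi)m_0$, every equilibrium is sustaining. It remains to treat
$$(1+\xi)m_0\le s<\frac{(1+3\xi)m_0}{1-\delta}.\tag{12}$$
Here $s=O(p^{-1}\log d)$ and $K\ge(\log d)^3$. Proposition 2 therefore applies with
$$\rho=\frac1{p\sqrt{\log d}}=o(1/p).$$

*Central equilibria are sustaining.* We have $\beta_LK\ge(1+\epsilon/2)\delta$. If $\beta\le\epsilon/(4L)$, this follows from $\beta_L\ge(1-\epsilon/8)\beta$. Otherwise $\beta_LK\ge\epsilon K/(4L^2)\ge2$.

Call an equilibrium *central* if $m_-\le|A|\le m_+$. For such an equilibrium, Proposition 2(a) and (10) give
$$X(A)\ge(1-\eta)m_-\,y(m_+)-\eta K\rho\ge(1-O(\eta))Km_0.$$
By (7),
$$\mu\ge(1-\delta)m_0+(1+\epsilon/4)\delta m_0\ge(1+3\xi)m_0.$$

*Case (i).* Start from any $m_0$-element subset of $S$, and run deletion followed by addition. By Proposition 2(c), (d) and (11), each phase takes at most $\rho$ steps. The resulting equilibrium $A$ satisfies
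$$\rho<m_0-\rho\le|A|\le m_0+\rho\le m_+.$$
Proposition 2(b) then forces $|A|\ge m_-$. Thus every state in (12) has a central equilibrium, and Lemma 1(b) applies with $q=0$.

*Case (ii).* We count equilibria. A Hamming ball of radius $2\rho$ among the subsets of $S$ has size at most
$$Q=\Big(\frac{es}{2\rho}\Big)^{2\rho}=\exp\Big(O\Big(\frac{\log\log d}{p\sqrt{\log d}}\Big)\Big)=e^{o(1/p)}.$$
By the construction in (i), every $m_0$-element subset lies within distance $2\rho$ of an equilibrium. Hence there are at least $\binom s{m_0}/Q$ equilibria.

Equilibria smaller than $m_-$ have size at most $\rho$ by Proposition 2(b), so there are at most $Q$ of them.

Since $\delta<1/2$ and $\xi$ is small, (12) gives $s\le(2-\xi)m_0$. Thus $\binom s{i+1}\le(1-\xi)\binom si$ for $i\ge m_0$. By (10), at most $\xi^{-1}e^{-\xi\eta/p}\binom s{m_0}$ subsets of $S$ are larger than $m_+$.

Finally, $\binom s{m_0}\ge(1+\xi)^{m_0}$. The fraction of equilibria that are not central is therefore at most
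$$Q^2(1+\xi)^{-m_0}+Q\,\xi^{-1}e^{-\xi\eta/p}\le e^{-c/p}.$$
Apply Lemma 1(b) with $q=e^{-c/p}$.

*Case (iii).* By (5) and Poisson approximation,
$$y\big(\lfloor(1-\delta)/(\delta p)\rfloor\big)\le K-(\epsilon-o(1))d\le(1-\eta)K.$$
Hence $\delta pm_0\le1-\delta$. In the range (12) this gives $ps\le2/\delta$. It follows that $s\le m_*$ and that
$$w:=(1-p)^{s-m_0}\ge4^{-2/\delta}.$$

By Proposition 2(c), the greatest equilibrium has $|A|\ge s-\rho\ge m_0$. Also $y(|A|)\ge y(s)\ge w\,y(m_0)$, so Proposition 2(a) gives $X(A)\ge(1-O(\eta))wKm_0$. From $w\ge1-p(s-m_0)$ and $\delta pm_0\le1-\delta$ we obtain $(1-\delta)s+\delta wm_0\ge m_0$. Therefore
$$\mu\ge(1-\delta)s+(1+\epsilon/4)\delta wm_0\ge(1+\epsilon\delta w/4)m_0\ge(1+3\xi)m_0.$$
Lemma 1(b) applies with $q=0$. ∎

## Appendix E. Fast eradication

**Theorem 2.** *Fix $\epsilon,\delta\in(0,1)$ and $L\ge1$. There are $c,C>0$ such that, on every typical network with $d\ge C\log n$ and from every initial state,*
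$$\mathbb E\tau\le2(2+\log n)/\delta$$
*in each of the following cases:*

(i) *the least equilibrium is played, $K\le(1-\epsilon)d$ and $\beta K\le cd$;*

(ii) *there is no risk aversion ($c_1=0$) and $K\le cd$.*

In case (ii), $L$ enters only through the definition of a typical network.

*Proof.* By Lemma 1(a), it suffices to show that the expected number of new infections is at most $\delta|S|/2$ in every state.

For fixed $\eta$, taking $C$ large makes the error $\Delta$ in Lemma 3 an arbitrarily small multiple of $md$. In particular, for each fixed $\zeta>0$ there is a constant $a\ge1$ such that, for $C$ large,
$$U(A)\le\zeta n\quad\text{whenever}\quad|A|=m_a:=\lceil a/p\rceil.\tag{13}$$
Note that $m_a\le2an/d$. The constant $c$ is chosen last.

(i) Let $A$ be the least equilibrium, and put $\theta=\epsilon^2/(16(L+1))$.

Suppose first that $|S|\ge\theta n$, and take $\zeta=\delta\theta/2$. If $|A|\ge m_a$, applying (13) to a subset of $A$ gives $|B(A)|\le\delta|S|/2$. If $|A|<m_a$, the expected number of new infections is at most $\beta Km_a\le2acn\le\delta|S|/2$.

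Now suppose that $|S|<\theta n$. Put $\rho=2(L+1)|S|/(\epsilon d)$, so that $\rho p\le\epsilon/8$. We claim that $|A|\le\rho$. Otherwise, let $D$ be the first $r=\lfloor\rho\rfloor+1$ vertices inserted by addition from $\emptyset$. Since $z(r)\ge(1-\epsilon/8)d$, Lemma 3 and (9) give
$$(1-\epsilon/2)dr\le Z(D,D)\le(1-\epsilon)dr+(L+1)|S|.$$
This implies $r\le\rho$, a contradiction. The expected number of new infections is thus at most $\beta K\rho\le2c(L+1)|S|/\epsilon\le\delta|S|/2$.

(ii) All healthy individuals are active, and $A$ consists of the sick with at most $K$ healthy neighbors. If at most $\delta n/4$ individuals are healthy, there are at most $\delta n/4\le\delta|S|/2$ new infections.

Otherwise take $\zeta=\delta/8$. If $A$ had a subset of size $m_a$, then by (13) that subset would have more than $\delta n/8$ healthy neighbors. It has at most $Km_a\le2acn$, which is smaller. Hence $|A|<m_a$.

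If $A$ is nonempty, (8) now gives $y(|A|)\ge4^{-a}d$. By Lemma 3,
$$4^{-a-1}d|A|\le Y(A)\le K|A|+L|S|.$$
For small $c$ this yields $|A|\le4^{a+2}L|S|/d$. The number of new infections is at most $K|A|\le\delta|S|/2$. ∎

## Appendix F. The paradox on dense networks

**Theorem 3.** *Fix $p\in(0,1/2]$, $\beta,\delta\in(0,1)$ and $L\ge1$. There are $c,C>0$ such that the following holds on every typical network with $n\ge C$, for all $K$ with $(\log n)^3\le K\le cn$.*

(i) *With neither behavior ($c_1=c_2=0$), the epidemic holds some level in $[cn,n]$ for time $e^{cn}$.*

(ii) *With empathy alone, $\mathbb E\tau\le C\log n$ from every state.*

(iii) *With risk aversion alone, $\mathbb E\tau\le n^C$ from every state.*

(iv) *With both, some level $M\in[cK,K]$ is held for time $\exp(c\log K\,\log(n/K))$ under a uniformly random binary MMPE. The same level is held for time $e^{cK}$ under every binary MMPE that selects an equilibrium other than $\emptyset$ and $S$ whenever one exists.*

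*Proof.* (i) If $|S|\ge n/2$, then $\mu\ge(1-\delta)n/2$. If $m_*\le|S|<n/2$, the last assertion of Lemma 3 shows that all but $m_*$ healthy individuals have a sick neighbor, so $\mu\ge\beta n/4$. Apply Lemma 1(b) with $\xi=1$ and $M=\beta(1-\delta)n/8$.

(ii) This is Theorem 2(ii).

(iii) All sick individuals are active. Let $N(S)$ count the healthy individuals with between $1$ and $L$ sick neighbors, who are the only ones at risk. By Lemma 3, $N(S)<m_*$ whenever $|S|\ge m_*$.

Put $H=4m_*/(\beta\delta(1-\delta))=\Theta(\log n)$. Call a state *small* if $|S|\le H$ and $N(S)\le H$. Every state with $m_*\le|S|\le H$ is small. From a small state, the disease disappears in one step with probability at least
$$\delta^H(1-\beta)^{LH}=n^{-O(1)}.$$

For the other states, Chernoff's bound gives the following, each with failure probability $e^{-\Omega(H)}=n^{-\Omega(1)}$.

- If $N(S)>H$, then $|S'|\ge\beta H/2\ge m_*$.
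- If $|S|>H$, then between $(1-\delta)|S|/2$ and $(1-3\delta/4)|S|$ individuals remain sick. Fewer than $m_*\le\delta|S|/4$ are newly infected, so $m_*\le|S'|\le(1-\delta/2)|S|$.

From any state, the chain therefore reaches a small state within $O(\log n)$ steps with probability $1-o(1)$. Each block of $O(\log n)$ steps ends the epidemic with probability at least $n^{-O(1)}$, which proves (iii).

(iv) Let $\theta=\min\{1/(64C_0),\ \beta/(8L)\}$. We apply Lemma 1(b) with $\xi=1$ and $M=(1-\delta)\theta K/2$. If $|S|>\theta K$, every equilibrium is sustaining. Assume from now on that $M\le|S|\le\theta K$. For large $n$, Proposition 2 applies with $\eta=1/2$ and $\rho=1/8$.

*There are many equilibria.* Let $m_0$ be least with $y(m_0)\le K/2$. By (8), $y(m_0)\ge K/4$ and $d\,2^{-m_0}\le K$. If $c\le p^2$, it follows that
$$\tfrac12\log(n/K)\le m_0\le m_*=O(\log n).$$
In particular, $m_0$ is as large as we wish when $c$ is small. Lemma 2 with $\epsilon=1$ then gives
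$$z(m_0+1)\ge(1+\gamma m_0p)K/8\ge3K/2.$$
Since $\rho<1$, parts (c) and (d) of Proposition 2 show that neither procedure can take a step from an $m_0$-element subset of $S$. Every such subset is therefore an equilibrium. These subsets differ from $\emptyset$ and $S$. Since $m_0=O(K^{1/3})$, their number is at least $(M/m_0)^{m_0}\ge K^{m_0/2}$.

*Every equilibrium other than $\emptyset$ and $S$ is sustaining.* Let $A$ be such an equilibrium, and choose $u\in S\setminus A$. We claim that $z(|A|+1)\ge K/2$. Otherwise take $A'\subseteq A$ of size $m=\min\{|A|,m_*\}$, so that $z(m+1)<K/2$. Lemma 3 with $\eta=1/2$ gives
$$K<\deg(u,B(A))\le Z(\{u\},A'\cup\{u\})\le3K/4+O(\log^2n),$$
which contradicts $K\ge(\log n)^3$.

The claim implies $|A|<m_*$. By Lemma 2 it also implies $|A|\,y(|A|)\ge z(|A|)\ge K/2$. Proposition 2(a) yields $X(A)\ge K/4-K/16\ge K/8$. By (7),
$$\mu\ge\frac{\beta K}{8L}\ge\theta K\ge2M.$$

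For an MMPE that avoids $\emptyset$ and $S$ when it can, Lemma 1(b) now applies with $q=0$ and gives time $e^{cK}$. For a uniformly random binary MMPE it applies with
$$q=2K^{-m_0/2}\le2\exp\big(-\tfrac14\log K\,\log(n/K)\big).$$
Since $M/4\ge\log^2n$ for large $n$, this gives the stated time. ∎

## References

1. Eksin, C., Shamma, J. S. & Weitz, J. S. Disease dynamics on a network game: a little empathy goes a long way. arXiv:1604.03240 (2016).
2. Huang, Y. & Zhu, Q. Game-theoretic frameworks for epidemic spreading and human decision making: a review. arXiv:2106.00214 (2021).
3. Zhang, H.-F., Yang, Z., Wu, Z.-X., Wang, B.-H. & Zhou, T. Braess's paradox in epidemic game: better condition results in less payoff. *Scientific Reports* **3**, 3292 (2013).
4. Leung, K. Y., Ball, F., Sirl, D. & Britton, T. Individual preventive measures during an epidemic may have negative population-level outcomes. arXiv:1805.05211 (2018).
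5. Kolok, C. B., Ódor, G., Keliger, D. & Karsai, M. Epidemic paradox induced by awareness driven network dynamics. arXiv:2409.01384 (2024).
6. Chatterjee, S., Sivakoff, D. & Wascher, M. The effects of individual versus community-influenced isolation on SIS epidemic persistence on finite random graphs. arXiv:2512.06175 (2025).
7. Harmer, G. P. & Abbott, D. Losing strategies can win by Parrondo's paradox. *Nature* **402**, 864 (1999).
8. Sejunti, M. I., Taylor, D. & Masuda, N. A Parrondo paradox in susceptible-infectious-susceptible dynamics over periodic temporal networks. arXiv:2406.16787 (2024).
9. Milgrom, P. & Roberts, J. Rationalizability, learning, and equilibrium in games with strategic complementarities. *Econometrica* **58**, 1255–1277 (1990).
10. Ganesh, A., Massoulié, L. & Towsley, D. The effect of network topology on the spread of epidemics. In *Proc. IEEE INFOCOM*, 1455–1466 (2005).
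11. Dall'Asta, L. Coordination problems on networks revisited: statics and dynamics. arXiv:2106.02548 (2021).
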